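# Analysis on the Largest Library of a Bidirectional Associative Memory with Multiplicative Weight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** If both its weights and its pattern pairs may be designed, a noiseless bidirectional associative memory (BAM) with layers of $n\le p$ neurons holds $2^n$ pairs, and the extra neurons of the larger layer add nothing. This paper asks what those neurons are worth under multiplicative weight noise. Let $M$ be the largest number of designed pairs, over all weight matrices, each of which remains a fixed point with high probability. For Gaussian noise of fixed variance $\sigma^2$, we prove that $\log_2M\sim n/(2\sigma^2\log n)$ when $p=n$, and that $\log M\sim n\log(p/n)/(16\sigma^2\log n)$ when $p/n\to\infty$ and $p=n^{1+o(1)}$. The gain then saturates. However large $p$ is, $\log M\le(3-2\sqrt2+o(1))\,n/(2\sigma^2)$, and the same expression with $1+\sigma^2$ in place of $\sigma^2$ is achievable. For equal layers, we also treat random input errors and a class of non-Gaussian noise laws.

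## 1 Introduction

A bidirectional associative memory (BAM) [1] stores pairs of bipolar patterns as fixed points of a network with two layers, $F_X$ of $n$ neurons and $F_Y$ of $p$ neurons. The set of stored pairs is called the library. Leung, Sum and Wong [2] considered a BAM in which each weight carries an independent relative error of variance $\sigma^2$. For a random library and Kosko's encoding, they estimated the capacity as
$$\frac{\min(n,p)}{2(1+\sigma^2)\log\min(n,p)} .$$
In this formula, the noise costs a constant factor and only the smaller layer matters. Random libraries are also the subject of the classical work on outer-product and optimal weights [3,4,5] and of recent work on synaptic noise [6].

Designed libraries can be far larger. Hillar and Tran [7] obtained $\exp(\Theta(\sqrt n))$ robust states, and Chaudhuri and Fiete [8] obtained $\exp(\Theta(n))$. Shafiei Kafraj, Krotov and Latham [9] gave a two-layer memory whose capacity is exponential in its smaller layer. Karbasi et al. [10] obtained exponential capacity with noisy neuron computations. These works analyze particular constructions. They do not say how large a library can survive weight noise when every construction is allowed.

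This paper studies that question for the BAM, and especially how the answer depends on the larger layer. Let $M(n,p)$ be the size of the largest library that some weight matrix holds under the noise of [2]. Logarithms are natural unless a base is shown. For $p>n$, put
$$\alpha=\sqrt{\log p},\qquad \beta=\sqrt{\tfrac12\log (np)},\qquad \Gamma=\frac{\alpha-\beta}{\alpha+\beta}. \tag{1}$$
For Gaussian noise of fixed variance, with $p/n\to\infty$ and $\log p=o(n)$, we prove
$$(1-o(1))\frac{n\Gamma}{2(1+\sigma^2)}\le\log M(n,p)\le(1+o(1))\frac{n\Gamma}{2\sigma^2}.$$
The upper bound is attained when $p=n^{1+o(1)}$, and it does not need $\log p=o(n)$. It follows that a positive number of bits per $F_X$ neuron requires a polynomially wider $F_Y$. Also, since $\Gamma<3-2\sqrt2$, there is a ceiling that no width can pass. For $p=n$, we find the leading term of $\log M$ for Gaussian, uniform and some other noise laws.

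Section 2 defines the model. Section 3 treats wide layers, equal layers and error correction. Section 4 gives numerical examples, and Section 5 concludes.

## 2 BAM with Multiplicative Weight Noise

### 2.1 BAM

Let $W=(w_{ji})$ be any real $p\times n$ matrix. Recall proceeds by
$$Y^{(t+1)}=\operatorname{sgn}(WX^{(t)}),\qquad X^{(t+1)}=\operatorname{sgn}(W^TY^{(t+1)}).$$
A pair $(X,Y)\in\{\pm1\}^n\times\{\pm1\}^p$ is a *fixed point* if
$$y_j(WX)_j>0\quad\text{and}\quad x_i(W^TY)_i>0\qquad\text{for all }i,j. \tag{2}$$
The inequalities are strict, so that $W=0$ stores nothing.

Either half of a fixed point determines the other, so for $n\le p$ there are at most $2^n$ fixed points. This number is reached when each $F_Y$ neuron copies one $F_X$ neuron and each $F_X$ neuron is copied.

### 2.2 Multiplicative Weight Noise

As in [2], the implemented weights are
$$\tilde w_{ji}=(1+b_{ji})w_{ji},$$
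where the $b_{ji}$ are independent copies of a variable $b$ with a symmetric density and variance $\sigma^2$. The law of $b$ does not depend on $n$.

Fix $\varepsilon\in(0,1/2)$. A matrix $W$ *holds* a library $S$ if each pair in $S$ is a fixed point of $\tilde W$ with probability at least $1-\varepsilon$. Both $W$ and $S$ are chosen before the noise is drawn. Let $M(n,p)$ be the largest size of a library held by some $W$. Our asymptotic formulas do not depend on $\varepsilon$.

The index $i$ refers to $F_X$, the index $j$ to $F_Y$, and $k,l$ to either layer. Neuron $k$ has state $z_k$ and weight vector $w_k$, which is a row or a column of $W$. For a given pair, let $f_k$ be the probability that neuron $k$ *fails*, that is, violates (2) under $\tilde W$. By symmetry of the noise,
$$f_j=\operatorname{Prob}\Big(\sum_iw_{ji}b_{ji}\ge y_j\,w_j\cdot X\Big),$$
and similarly for $f_i$.

Neurons of the same layer use disjoint weights, so they fail independently. Hence every pair of a held library satisfies $\prod_j(1-f_j)\ge1-\varepsilon$, and likewise in $F_X$. This gives
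$$\sum_jf_j<1,\qquad\sum_if_i<1. \tag{3}$$
Moreover $f_k<1/2$, so the pair satisfies (2) for the nominal matrix $W$. In particular, $X$ determines $Y$ within $S$.

## 3 Analysis on the Largest Library

The upper bounds examine probability distributions $\pi$ on a library. We use the following notation.

- $H(\pi)$ is the entropy of $\pi$, and $h$ is the binary entropy function. The Euclidean norm is $|\cdot|$, and $Q$ is the standard normal tail.
- $q_k\le1/2$ is the probability of the less likely state of neuron $k$, and $v_k=4q_k(1-q_k)$ is the variance of $z_k$. The neuron is *live* if $q_k>0$.
- For a live neuron of $F_Y$, $\delta_j=\frac12\big(E_\pi[X\mid y_j=1]-E_\pi[X\mid y_j=-1]\big)$. The vector $\delta_i$ is defined with the layers exchanged. If $k$ is not live, $\delta_k=0$.
- $e_k=E_\pi f_k$. By (3), the $e_k$ of each layer sum to less than one.

The $i$th entry of $v_j\delta_j$ and the $j$th entry of $v_i\delta_i$ both equal $\operatorname{Cov}(x_i,y_j)$. Hence
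$$\sum_iv_i^2|\delta_i|^2=\sum_jv_j^2|\delta_j|^2. \tag{4}$$

### 3.1 Capacity with a Wide Layer

In this subsection the noise is Gaussian, $n\to\infty$, and $r=p/n\to\infty$. Define
$$\kappa(B)=\frac{4B}{(1+B)^2}.$$
On $[0,1/2]$ we have $\kappa\le1$ and $1/2\le\kappa'\le4$. From (1),
$$\kappa(\Gamma)=1-\frac{\beta^2}{\alpha^2}=\frac{\log r}{2\log p}. \tag{5}$$
Thus $\Gamma\ge\log r/(8\log p)$. Since $\log p=\log n+\log r$, both $\Gamma\log p$ and $\Gamma\log n$ tend to infinity.

Lemmas 1 and 2 lead to the upper bound, and Lemma 3 gives the construction.

**Lemma 1.** *Let $\pi$ be a distribution on a held library, and let $k$ be live. Put $\ell=\log(1/q_k)$. If $u\ge0$ and $e_k\le e^{-u}$, then*
$$\sqrt2\,|\delta_k|/\sigma\ge\sqrt u+\sqrt{(u-\ell)_+}-4 .$$

*Proof.* Take $k=j$; the other layer is treated identically. Put $m=y_j\,w_j\cdot X/(\sigma|w_j|)>0$, so that $f_j=Q(m)$. Let $m_0$ and $m_1$ be the conditional means of $m$ given the more likely and the less likely state of $y_j$. Since $Q$ is convex on $[0,\infty)$,
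$$Q(m_0)\le2e^{-u},\qquad Q(m_1)\le e^{-(u-\ell)}.$$
For $x\ge0$, we have $Q(x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge e^{-(x+2)^2/2}$. Therefore
$$m_0\ge\sqrt{2u}-\sqrt{2\log2}-2,\qquad m_1\ge\sqrt{2(u-\ell)_+}-2 .$$
Finally, $m_0+m_1=2w_j\cdot\delta_j/(\sigma|w_j|)\le2|\delta_j|/\sigma$. ∎

We now charge a distribution for the variance of its smaller layer. Put
$$V(\pi)=\sum_iv_i,\qquad G(B)=\max_\pi\Big\{H(\pi)-\frac{B}{2\sigma^2}V(\pi)\Big\},$$
and let $\pi_B$ be a maximizer. Then $G(0)=\log|S|$. The next lemma shows that a large enough charge makes the $F_Y$ neurons nearly constant, which by (4) forces $V$ to be small. Trading entropy against variance by conditioning is an established idea (see [11]). The later integration over $B$ is modelled on the relation between information and mean-square error [12].

**Lemma 2.** *Fix $\eta\in(0,1/24)$, and put $\kappa_\eta(B)=\kappa(B)-6\eta B$. There is a constant $C=C(\eta)$ such that, for large $n$, every held library and every $B\in[1/\log n,\,1/2]$ satisfy*
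$$V(\pi_B)\le C\sqrt n\,\big(1+p^{1/2-\kappa_\eta(B)}\big).$$

*Proof.* All quantities refer to $\pi_B$, and $C$ may change from line to line. Take a live neuron $j$ of $F_Y$, and put
$$\ell=\log(1/q_j),\qquad t=\ell+3,\qquad u=u_j=\min\{\log p,\ \log(1/e_j)\}.$$
Then $e_j\le e^{-u_j}\le e_j+1/p$, so $\sum_je^{-u_j}\le2$.

Conditioning on $y_j$ lowers $H$ by $h(q_j)$ on average. By the law of total variance, it lowers $V$ by $v_j|\delta_j|^2$ on average. Neither conditional distribution can beat $\pi_B$, so $h(q_j)\ge Bv_j|\delta_j|^2/(2\sigma^2)$. Hence
$$\frac{2B|\delta_j|^2}{\sigma^2}\le\frac{h(q_j)}{q_j(1-q_j)}=\ell+\frac{q_j\ell}{1-q_j}-\frac{\log(1-q_j)}{q_j}\le t. \tag{6}$$

Put $B'=(1-\eta)B$. If $u$ exceeds a constant $u_0(\eta)$, Lemma 1 and (6) give
$$t\ge B'\big(\sqrt u+\sqrt{(u-t)_+}\big)^2 .$$
This implies $t\ge\kappa(B')u$. The implication is clear if $t\ge u$. Otherwise, factor $t=(\sqrt u-\sqrt{u-t})(\sqrt u+\sqrt{u-t})$ to obtain $\sqrt{u-t}\le\sqrt u\,(1-B')/(1+B')$, and square. Thus, for every value of $u$,
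$$t\ge\kappa(B')u-u_0 .$$

The bound $\kappa'\le4$ gives $(1-\eta/2)\kappa(B')\ge\kappa_\eta(B)$. Using (6) and $v_j\le4e^{3-t}$, we get
$$v_j^2|\delta_j|^2\le\frac{C\sigma^2}{B}\,te^{-2t}\le\frac{C\sigma^2}{B}e^{-(2-\eta)t}\le\frac{C\sigma^2}{B}e^{-2\kappa_\eta(B)u_j}.$$
Since $0\le u_j\le\log p$, the last exponential is at most $e^{-u_j}\max\{1,p^{1-2\kappa_\eta(B)}\}$. Summing over $j$ and applying (4),
$$\sum_iv_i^2|\delta_i|^2\le\frac{C\sigma^2}{B}\max\{1,p^{1-2\kappa_\eta(B)}\}. \tag{7}$$

At most $\sqrt n$ neurons of $F_X$ have $e_i>n^{-1/2}$, and together they contribute at most $\sqrt n$ to $V$. By Lemma 1, every other live neuron of $F_X$ has $|\delta_i|^2\ge\frac18\sigma^2\log n$ when $n$ is large. As $B\log n\ge1$, (7) bounds the sum of their $v_i^2$ by $C\max\{1,p^{1-2\kappa_\eta(B)}\}$. The Cauchy–Schwarz inequality completes the proof. ∎

The construction consists of many small unary ("grandmother cell") memories, a representation studied in [13]. Their codewords are chosen by random coding with expurgation [14].

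**Lemma 3.** *Suppose that $\log p=o(n)$, and put $\zeta=\min\{\alpha\sqrt{1+\sigma^2},\ \alpha\sigma+\sqrt{\log r}\}$. Then*
$$\log M(n,p)\ge(1-o(1))\frac{n(\alpha^2-\beta^2)}{2(\zeta+\beta\sigma)^2}.$$

*Proof.* Fix $\eta>0$. Let $L$ be the largest even integer not exceeding $\sqrt r$, and put
$$N=\lceil2(1+\eta)^2(\zeta+\beta\sigma)^2\rceil,\qquad \theta=\frac{N\zeta}{\zeta+\beta\sigma},\qquad T=\lceil L\sigma^2\log n\rceil,$$
$$n_0=\lceil\sqrt{n\log p}\rceil,\qquad K=\lfloor(n-2n_0)/N\rfloor .$$
Then $N\ge8\sigma^2\log n$, $N=O(\log p)=o(n_0)$ and $n_0=o(n)$. Hence $K\sim n/N$, and for large $n$,
$$KT\le nL/4\le e^{\beta^2},\qquad KLT\le p/4 . \tag{8}$$
Also,
$$\theta\ge(1+\eta)\zeta\sqrt{2N},\qquad N-\theta\ge(1+\eta)\beta\sigma\sqrt{2N}. \tag{9}$$

*The network.* Let $\xi_1,\dots,\xi_L\in\{\pm1\}^N$ consist of $L/2$ vectors, to be chosen below, and their negatives. Form $K$ disjoint modules. Each has $N$ neurons in $F_X$ and $L$ groups of $T$ neurons in $F_Y$. Every neuron of group $\nu$ is joined to the $F_X$ neurons of its module by the weights $\xi_\nu$.

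In *state* $\mu$ of a module, its $F_X$ part equals $\xi_\mu$. Group $\mu$ is active ($+1$), and the other groups are inactive ($-1$).

A further $n_0$ neurons of $F_X$ supply a threshold. They are in state $+1$ and are joined to all $F_Y$ neurons of all modules with weight $-\theta/n_0$.

At least $n_0$ neurons of $F_X$ and $3p/4$ neurons of $F_Y$ remain. They form a separate block in which all weights and states equal $+1$. All other weights are zero.

*Failures outside the groups.* The separate block fails with probability at most $pe^{-n_0/(2\sigma^2)}+ne^{-3p/(8\sigma^2)}=o(1)$.

Since $\sum_\nu\xi_\nu=0$, the $F_X$ part of a module in state $\mu$ receives the nominal input $2T\xi_\mu$. Each of its weight vectors has squared norm $LT$. So the squared ratio of input to weight norm is $4T/L\ge4\sigma^2\log n$.

A threshold neuron receives a positive nominal input, and its squared ratio is $K(L-2)^2T/L\ge4T/L$. Each of these $F_X$ neurons therefore fails with probability at most $n^{-2}$.

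*Failures in active groups.* The noise at a group neuron has variance $\sigma^2(N+\theta^2/n_0)\le(1+\eta)\sigma^2N$. An active neuron has nominal input $N-\theta$. By (9), it fails with probability at most $e^{-(1+\eta)\beta^2}$. By (8), the total over all active neurons is $o(1)$.

*Failures in inactive groups.* In state $\mu$, a neuron of group $\nu\ne\mu$ has nominal input $\xi_\nu\cdot\xi_\mu-\theta$. Let $\phi_{\mu\nu}$ be its failure probability. We claim that the vectors can be chosen so that
$$\sum_\mu\sum_{\nu\ne\mu}\phi_{\mu\nu}\le L^2p^{-1-\eta}. \tag{10}$$
Draw the $L/2$ vectors independently and uniformly. Each overlap $\xi_\nu\cdot\xi_\mu$ is then either $-N$ or a sum of $N$ independent signs.

If $\zeta=\alpha\sqrt{1+\sigma^2}$, apply the Chernoff bound jointly to the overlap and the noise. With (9), it gives
$$E\phi_{\mu\nu}\le\exp\Big(-\frac{\theta^2}{2N(1+\eta)(1+\sigma^2)}\Big)\le p^{-1-\eta}.$$

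If $\zeta=\alpha\sigma+\sqrt{\log r}$, note that there are fewer than $r/2$ overlaps. Each exceeds $\sqrt{2N\log r}$ with probability at most $1/r$, so for some choice none does. Then (9) gives $\theta-\xi_\nu\cdot\xi_\mu\ge(1+\eta)\alpha\sigma\sqrt{2N}$, and so $\phi_{\mu\nu}\le p^{-1-\eta}$. This proves the claim in both cases.

*The library.* By (10), at least $L/2$ states $\mu$ satisfy $\sum_{\nu\ne\mu}\phi_{\mu\nu}\le2Lp^{-1-\eta}$. Let each module take any of these states. For every resulting pair, the inactive neurons fail with total probability at most $2KLTp^{-1-\eta}=o(1)$. Thus
$$\log M(n,p)\ge K\log(L/2)\sim\frac{n\log r}{2N}=\frac{n(\alpha^2-\beta^2)}{N}.$$
Now let $\eta\to0$. ∎

**Theorem 1.** *Let the noise be Gaussian with fixed variance $\sigma^2>0$, and let $n\to\infty$ and $p/n\to\infty$.*

*(a) With no further restriction on $p$, $\ \log M(n,p)\le(1+o(1))\,n\Gamma/(2\sigma^2)$.*

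*(b) If $\log p=o(n)$, then $\ \log M(n,p)\ge(1-o(1))\,n\Gamma/(2(1+\sigma^2))$.*

*(c) If $p=n^{1+o(1)}$, then*
$$\log M(n,p)\sim\frac{n\Gamma}{2\sigma^2}\sim\frac{n\log(p/n)}{16\sigma^2\log n}.$$

*Proof.* (a) Fix $\eta\in(0,1/24)$, and put $B_1=(1+24\eta)\Gamma<1/2$. For $B_1\le B\le1/2$,
$$\kappa_\eta(B)-\kappa(\Gamma)\ge\tfrac12(B-\Gamma)-6\eta B\ge\tfrac14(B-B_1).$$
By (5), $\sqrt{np}=np^{\kappa(\Gamma)}$. Also $B_1\ge1/\log n$ for large $n$. Lemma 2 and the trivial bound $V\le n$ therefore give $V(\pi_B)\le g(B)$ on $[0,1/2]$, where $C\ge1$ and
$$g(B)=\min\big\{n,\ C\sqrt n+Cn\,p^{-(B-B_1)/4}\big\}.$$

For $B<\hat B$, using $\pi_B$ as a candidate in the definition of $G(\hat B)$ gives
$$G(B)-G(\hat B)\le(\hat B-B)\,g(B)/(2\sigma^2).$$
Summing over finer and finer partitions of $[0,1/2]$ and integrating $g$, we obtain
$$\log|S|=G(0)\le G(1/2)+\frac1{2\sigma^2}\Big(nB_1+C\sqrt n+\frac{4Cn}{\log p}\Big).$$

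Since $\kappa_\eta(1/2)=8/9-3\eta>1/2$, Lemma 2 gives $V(\pi_{1/2})=O(\sqrt n)$. Because $X$ determines $Y$ and $h(q_i)\le\sqrt{v_i}$,
$$G(1/2)\le H(\pi_{1/2})\le\sum_ih(q_i)\le\sqrt{nV(\pi_{1/2})}=O(n^{3/4}).$$
The terms $\sqrt n$, $n^{3/4}$ and $n/\log p$ are all $o(n\Gamma)$. Letting $\eta\to0$ proves (a).

(b) Use $\zeta+\beta\sigma\le(\alpha+\beta)\sqrt{1+\sigma^2}$ in Lemma 3.

(c) Here $\log r=o(\log n)$, so $\zeta+\beta\sigma\sim(\alpha+\beta)\sigma$, and Lemma 3 matches (a). By (5), $\Gamma\sim\log r/(8\log n)$. ∎

### 3.2 Capacity with Equal Layers

We now allow other noise laws. Put
$$\Lambda(\lambda)=\log Ee^{\lambda b},\qquad\Lambda^*(x)=\sup_\lambda\{\lambda x-\Lambda(\lambda)\}.$$
We assume the following Cramér condition.

**(C)** For some $\lambda_1>0$, $\Lambda$ is finite near $\lambda_1$ and $\Lambda'(\lambda_1)=1$.

Under (C), the noise can reverse the sign of a weight. If $|b|\le1$ almost surely, it cannot, and the copying network of Section 2.1 still holds $2^n$ pairs.

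On $[-\lambda_1,\lambda_1]$, the function $\Lambda''$ lies between two positive constants. Hence the numbers
$$I=\Lambda^*(1),\qquad J=\sup_{0<x\le1}\Lambda^*(x)/x^2$$
are finite and positive. For Gaussian noise, both equal $1/(2\sigma^2)$.

If $x\in\{\pm1\}^N$ and $\sum_ix_i\ge tN>0$, the Chernoff bound gives
$$\operatorname{Prob}\Big(\sum_i(1+b_i)x_i\le0\Big)\le e^{-N\Lambda^*(t)}. \tag{11}$$
Lemma 4 is a bound in the other direction that is uniform in the weights. It uses Cramér's change of measure [15].

**Lemma 4.** *Assume (C). There is a constant $C$, depending only on the law of $b$, such that for all $N$, all nonzero $w\in\mathbb R^N$ and all $\delta\in[-1,1]^N$,*
$$\operatorname{Prob}\Big(\sum_iw_ib_i\ge w\cdot\delta\Big)\ge\exp(-J|\delta|^2-C|\delta|-C).$$

*Proof.* In this proof, $w_i$ and $\delta_i$ denote coordinates. Choose $t_i\in[-\lambda_1,\lambda_1]$ with $\Lambda'(t_i)=\delta_i$, so that $|t_i|=O(|\delta_i|)$. Let $P'$ be the tilted law with density $e^U$, where $U=\sum_i(t_ib_i-\Lambda(t_i))$.

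Under $P'$, the sum $Z=\sum_iw_i(b_i-\delta_i)$ has independent centered terms of uniformly bounded kurtosis. So $E'Z^4\le A(E'Z^2)^2$ for a constant $A$. The Cauchy–Schwarz and Hölder inequalities give
$$P'(Z\ge0)\ge\frac{(E'|Z|)^2}{4E'Z^2}\ge\frac1{4A}.$$

Under $P'$, the variable $U$ has mean $\sum_i\Lambda^*(\delta_i)\le J|\delta|^2$ and variance $O(|\delta|^2)$. By Chebyshev's inequality, $P'(U>J|\delta|^2+C|\delta|)\le1/(8A)$ for large $C$. Undoing the tilt gives
$$\operatorname{Prob}(Z\ge0)\ge e^{-J|\delta|^2-C|\delta|}/(8A),$$
and we enlarge $C$ to absorb the last factor. ∎

The next lemma is deterministic. Its proof uses the perturbation method for entropy functionals [16], together with the two-layer structure.

**Lemma 5.** *Let $S$ be a nonempty set of pairs, and let $d>0$. Suppose that $|\delta_k|^2\ge d$ for every distribution on $S$ and every live neuron $k$. Then $\log_2|S|\le\sqrt{np}/d$.*

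*Proof.* Put $\omega_i=\sqrt{p/n}$ on $F_X$ and $\omega_j=\sqrt{n/p}$ on $F_Y$. Fix $c>1/(2d)$, and let $\pi$ maximize
$$\Phi(\pi)=H(\pi)-c\sum_k\omega_kh(q_k).$$
Suppose that $\pi$ is not a point mass. Then some neuron is live. Its vector $\delta_k$ is nonzero, so both layers have live neurons. On the live neurons, define
$$R_{kl}=\frac{\operatorname{Cov}(z_k,z_l)^2}{v_kv_l},\qquad R'_{kl}=\sqrt{\omega_k\omega_l}\,R_{kl}.$$
By the Schur product theorem, $R'$ is positive semidefinite.

For a live neuron $l$ and small $|t|$, consider the distribution $(1+t(z_l-Ez_l))\pi$. The second derivative of $\Phi$ along this line at $t=0$ is
$$-v_l+c\sum_{k\text{ live}}\omega_k\frac{\operatorname{Cov}(z_k,z_l)^2}{v_k}.$$
It cannot be positive, so $\sum_kR_{lk}\omega_k\le1/c$. Thus $R'$ is similar to a nonnegative matrix with row sums at most $1/c$. Its eigenvalues therefore lie in $[0,1/c]$.

Since $\omega_i\omega_j=1$, the block of $R'$ between the layers is $P=(R_{ij})$. Let $v_X$ and $v_Y$ be the vectors of live variances. Then $(Pv_Y)_i=v_i|\delta_i|^2\ge dv_i$, and likewise $(P^Tv_X)_j\ge dv_j$. Hence
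$$\|P\|\,|v_Y|\ge d|v_X|,\qquad\|P\|\,|v_X|\ge d|v_Y|,$$
so the operator norm $\|P\|$ is at least $d$.

Take unit vectors $a,a'$ with $a^TPa'\ge d$, and put $s_\pm=(a,\pm a')$. Then
$$4d\le s_+^TR's_+-s_-^TR's_-\le2/c,$$
which contradicts the choice of $c$.

So the maximum of $\Phi$ is attained at a point mass and equals zero. The uniform distribution now gives $\log|S|\le2c\sqrt{np}\log2$. Let $c\downarrow1/(2d)$. ∎

**Theorem 2.** *Assume (C). Then*
$$(I-o(1))\frac n{\log n}\le\log_2M(n,n)\le(J+o(1))\frac n{\log n}.$$
*If $\Lambda'$ is concave on $[0,\lambda_1]$, then $J=I$, and so $\log_2M(n,n)\sim In/\log n$. This covers Gaussian noise and uniform noise on $[-a,a]$ with $a>1$.*

*Proof.* *Upper bound.* We allow any $p=O(n)$. Put $\tau=(\log n)^3/n$, and call neuron $k$ *unsafe* for a pair if $f_k\ge\tau$. By (3), a pair has at most $2/\tau$ unsafe neurons.

Label each pair by its unsafe neurons and their states. The number of labels is at most
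$$(2n+2p+1)^{2/\tau}=\exp(O(n/\log^2n)).$$
Let $S'$ be a largest class of pairs with a common label.

Take any distribution on $S'$ and any live neuron $j$. Unsafe neurons are constant on $S'$, so $f_j<\tau$ throughout $S'$. The number $w_j\cdot\delta_j$ is the average of two conditional means of $y_j\,w_j\cdot X$, so it is at least the minimum of that quantity on $S'$. Hence
$$\operatorname{Prob}\Big(\sum_iw_{ji}b_{ji}\ge w_j\cdot\delta_j\Big)<\tau .$$
By Lemma 4, $|\delta_j|^2\ge(1-o(1))(\log n)/J$, uniformly. The same holds in $F_X$. Lemma 5, applied to $S'$, gives
$$\log_2M(n,p)\le(J+o(1))\frac{\sqrt{np}}{\log n}+O\Big(\frac n{\log^2n}\Big). \tag{12}$$

*Lower bound.* Divide both layers, in the same way, into $\lfloor n/d\rfloor$ blocks with sizes in $[d,2d)$. Join corresponding blocks by weights $1$, and set the other weights to zero. Let the library consist of the $2^{\lfloor n/d\rfloor}$ pairs with $X=Y$ constant on each block. We call this the *block BAM*.

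By (11), all row and column sums of $\tilde W$ are positive with probability at least $1-2ne^{-dI}$. On that event, all the pairs are fixed points simultaneously. Take $d=\lceil(\log n+\log\log n)/I\rceil$.

*Equality.* If $\Lambda'$ is concave, its inverse $(\Lambda^*)'$ is convex on $[0,1]$ and vanishes at zero. So for $0<x\le1$,
$$\Lambda^*(x)=x\int_0^1(\Lambda^*)'(xt)\,dt\le x^2I .$$
For Gaussian noise, $\Lambda'$ is linear. For uniform noise, it is a rescaling of the Langevin function $\coth x-1/x$, which is concave for $x>0$. ∎

Up to a scalar, the matrix of the block BAM is the sum of $YX^T$ over its library. So when $J=I$, Kosko's encoding attains the optimal exponent for equal layers, provided the library is well chosen.

Combining the two subsections gives a bound that holds for every width.

**Corollary 1.** *For Gaussian noise with fixed variance $\sigma^2>0$, as $n\to\infty$,*
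$$\frac{3-2\sqrt2}{2(1+\sigma^2)}-o(1)\le\frac1n\log\max_pM(n,p)\le\frac{3-2\sqrt2}{2\sigma^2}+o(1).$$

*Proof.* For the lower bound, take $p=\lfloor e^{\sqrt n}\rfloor$ in Theorem 1(b), so that $\Gamma\to3-2\sqrt2$.

For the upper bound, pass to a subsequence on which $p/n$ is bounded or tends to infinity. In the first case, (12) gives $\log M=o(n)$. In the second, use Theorem 1(a) and note that $\beta>\alpha/\sqrt2$ implies $\Gamma<3-2\sqrt2$. ∎

A Gaussian channel with signal-to-noise ratio $1/\sigma^2$ has capacity asymptotic to $1/(2\sigma^2)$ nats as $\sigma\to\infty$. So if $n\to\infty$ and then $\sigma\to\infty$, the best BAM stores, per $F_X$ neuron, exactly the fraction $3-2\sqrt2\approx0.17$ of that capacity.

### 3.3 Error Correction

For equal layers, the block BAM also corrects input errors. Suppose that each bit of the presented pattern is flipped with probability $\rho\in(0,1/2)$, independently of everything else. Write $D(x\|\rho)$ for the binary relative entropy, so that $D(\frac12\|\rho)=-\frac12\log(4\rho(1-\rho))$.

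**Theorem 3.** *Assume (C), let $p=n$, and fix $0<R<\min\{I,D(\frac12\|\rho)\}$. The block BAM with $d=\lceil(\log n)/R\rceil$ holds $2^{(R-o(1))n/\log n}$ pairs. From a noisy version of either half of any given pair, recall reaches that pair within three layer updates and stays there, with probability $1-o(1)$.*

*Proof.* Choose $\gamma\in(0,\frac12-\rho)$ so small that
$$D(\tfrac12-\gamma\|\rho)>R,\qquad\Lambda^*(1-2\gamma)-h(\gamma)>R .$$
Consider a block of size $N\in[d,2d)$. By symmetry, let its stored sign be $+1$. We bound three events, using (11) for the last two.

1. The input has more than $(\frac12-\gamma)N$ errors. This has probability at most $e^{-ND(1/2-\gamma\|\rho)}$.
2. The input has at most $(\frac12-\gamma)N$ errors, but the first update leaves more than $\gamma N$ errors. Given the input, the updated neurons fail independently. So this has probability at most $2^Ne^{-\gamma N^2\Lambda^*(2\gamma)}$.
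3. In either direction, some state with at most $\gamma N$ errors is not mapped to the correct state. This has probability at most $2Ne^{Nh(\gamma)-N\Lambda^*(1-2\gamma)}$.

Each bound is $o(1/n)$. So with probability $1-o(1)$, none of these events occurs in any block. The second update and all later ones are then exact. ∎

Thus, when $J=I$ and $4\rho(1-\rho)\le e^{-2I}$, error correction leaves the leading term in Theorem 2 unchanged.

## 4 Numerical Examples

The figures in this section are evaluations of the formulas above. No simulation is involved.

### 4.1 Capacity

For $n=p=512$, the estimate in [2] allows 34 random pairs at $\sigma^2=0.2$ and 29 at $\sigma^2=0.4$. With Gaussian noise, block BAMs with $d=4$ and $d=8$ hold $2^{128}$ and $2^{64}$ designed pairs at these two levels. In both cases, all pairs are fixed points simultaneously with probability at least $1-1024\,Q(\sqrt{20})>0.99$. By Corollary 1, for large $n$ no width of $F_Y$ gives more than $0.62n$ and $0.31n$ bits, respectively.

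The variance alone does not determine the answer. At $\sigma^2=0.4$, the constant in Theorem 2 is $1.25$ for Gaussian noise and about $2.13$ for uniform noise. At $\sigma^2=0.2$, uniform noise never reverses a sign, and $M(n,n)=2^n$.

### 4.2 Error Correction

For equal layers and Gaussian noise, error correction costs nothing to leading order when $\rho\le0.0016$ at $\sigma^2=0.2$, and when $\rho\le0.02$ at $\sigma^2=0.4$. For every larger $\rho<1/2$, Theorem 3 still gives on the order of $n/\log n$ bits.

## 5 Conclusion

We have bounded the largest designed library of a BAM with multiplicative weight noise, over all weight matrices. Under Gaussian noise of fixed variance, equal layers hold $(1+o(1))\,n/(2\sigma^2\log n)$ bits. When $p/n\to\infty$ and $p=n^{1+o(1)}$, the amount is $(1+o(1))\,n\log(p/n)/(16\sigma^2\log n)$ nats. No width gives more than $(3-2\sqrt2+o(1))\,n/(2\sigma^2)$ nats. The upper bounds never use the fact that the backward matrix is the transpose of the forward one, so they also hold when the two are designed separately.

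Some constants remain undetermined. For polynomially wider layers, the bounds of Theorem 1 differ by the factor $1+\sigma^{-2}$, so they meet only in the limit of strong noise. We have also not found the exact constant for a fixed ratio $p/n\ne1$, or for noise laws with $J>I$.

## References

1. Kosko, B.: Bidirectional associative memories. IEEE Trans. Syst. Man Cybern. 18, 49–60 (1988)
2. Leung, C.S., Sum, P.F., Wong, T.T.: Analysis on bidirectional associative memories with multiplicative weight noise. In: ICONIP 2007, Part I. LNCS, vol. 4984, pp. 289–298 (2008)
3. McEliece, R.J., Posner, E.C., Rodemich, E.R., Venkatesh, S.S.: The capacity of the Hopfield associative memory. IEEE Trans. Inform. Theory 33, 461–482 (1987)
4. Krauth, W., Mézard, M.: Learning algorithms with optimal stability in neural networks. J. Phys. A 20, L745–L752 (1987)
5. Gardner, E.: The space of interactions in neural network models. J. Phys. A 21, 257–270 (1988)
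6. Bhattacharjee, S., Martin, I.: Accuracy and capacity of modern Hopfield networks with synaptic noise. arXiv:2503.00241 (2025)
7. Hillar, C., Tran, N.M.: Robust exponential memory in Hopfield networks. arXiv:1411.4625 (2014)
8. Chaudhuri, R., Fiete, I.: Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019 (2017)
9. Shafiei Kafraj, M., Krotov, D., Latham, P.E.: A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984 (2026)
10. Karbasi, A., Salavati, A.H., Shokrollahi, A., Varshney, L.R.: Noise facilitation in associative memories of exponential capacity. arXiv:1403.3305 (2014)
11. Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields 176, 737–755 (2020)
12. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory 51, 1261–1282 (2005)
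13. Baum, E.B., Moody, J., Wilczek, F.: Internal representations for associative memory. Biol. Cybern. 59, 217–228 (1988)
14. Gallager, R.G.: Information Theory and Reliable Communication. Wiley, New York (1968)
15. Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer, New York (1998)
16. Gohari, A.A., Anantharam, V.: Evaluation of Marton's inner bound for the general broadcast channel. IEEE Trans. Inform. Theory 58, 608–619 (2012)
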